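\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pfb}{\Pi^{\mathrm{fb}}}
\newcommand{\Pad}{\Pi^{\mathrm{ad}}}

\begin{document}

\title{Exploratory Dividend Optimization under Hidden Regime Switching:\\
A Disproof of the Two-Exponential Formula and What Remains True}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the entropy-regularized dividend problem with payout cap $\mathbf a$, temperature $\lambda$ and a hidden two-state regime. The main theorem of Gao, Lv and He (arXiv:2601.20387, Theorem 4.2) expresses its value function through two exponentials in the surplus and gives a Gibbs optimal policy. That theorem is false, so it admits no proof, simpler or otherwise. A short argument shows that, if $\mathbf a\ne\lambda\ln(1+1/\lambda)$, no finite sum of the proposed type with bounded $C^2$ coefficients is the value function. At the exceptional cap the value function is zero. We then prove two replacements. Away from that cap, the distance between the value function and its large-surplus limit is of exact order $e^{-\kappa x}$, with $\kappa$ given by a one-dimensional eigenvalue problem. For every cap, an optimal control exists among adapted controls, and each such optimal control has the Gibbs form almost everywhere along its own trajectory. Uniqueness for the closed-loop equation is not established.
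\end{abstract}

\noindent\textbf{Keywords:} Optimal dividends, Entropy regularization, Regime switching, Wonham filter, Counterexample

\noindent\textbf{AMS classification:} 93E20, 93E11, 91G05

\section{Introduction}

Since de Finetti \cite{deF}, an insurer has often been valued by the largest expected discounted dividend stream that it can pay before ruin. For a Brownian surplus and a capped payout rate, a threshold policy is optimal \cite{AT}. Observable regime switching was treated in \cite{SC,JP}. For a hidden regime, \cite{Sz} characterized the value function as a viscosity solution of a degenerate Hamilton-Jacobi-Bellman (HJB) equation in the surplus and the filter.

The exploratory framework of \cite{WZZ} randomizes the action and rewards its entropy. It was applied to dividends in a single regime in \cite{BGMW,HZ}. Gao, Lv and He \cite{GLH} combined it with a hidden regime. Their main result, Theorem 4.2, asserts that the value function at surplus $x$ and belief $p$ is
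\begin{equation}\label{claim}
V(x,p)=g_1(p)(1-e^{-\kappa_1x})+g_2(p)(1-e^{-\kappa_2x}),
\end{equation}
where the $g_i$ solve ordinary differential equations (ODEs) and the $\kappa_i$ solve quadratic equations, and that the Gibbs policy built from $V_x$ is optimal. Their learning algorithm is parametrized by \eqref{claim}.

The aim of this work was a simpler proof of that theorem. The aim cannot be met, because \eqref{claim} is false. Call the cap \emph{critical} if $\mathbf a=\lambda\ln(1+1/\lambda)$; in that case $V\equiv0$. We prove the following.
\begin{enumerate}
\item For every non-critical cap, $V$ is not a finite sum of terms $g_i(p)(1-e^{-\kappa_ix})$ with $\kappa_i>0$ and bounded $C^2$ coefficients (Theorem \ref{thm:no}). The reason is that the Hamiltonian contains a logarithm, which exponentials cannot balance.
\item For every non-critical cap, $V$ approaches its limit as $x\to\infty$ at an exact exponential order, uniformly in $p$ (Theorem \ref{thm:rate}). The two ODEs of \cite{GLH} determine the limit and the exponent, provided that they are solved for two different functions and no endpoint values are imposed.
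\item For every cap, the policy assertion holds along optimal trajectories when all adapted controls are allowed (Theorem \ref{thm:gibbs}). No smoothness of $V$ is assumed. This is weaker than optimality of a feedback with a uniquely solvable state equation, which we do not prove in general.
\end{enumerate}
The first two results hold both for the feedback controls of \cite{GLH} and for adapted controls. No result of \cite{GLH} is used. We do not assess its policy-iteration theorems or the numerical usefulness of \eqref{claim} as an approximation.

Several ideas come from earlier work. The limit of $V$ appears in \cite[Appendix A.4]{GLH}. It was pointed out in \cite{Sz} that full-information values are not boundary data for the filter; Proposition \ref{prop:bc} proves this for the present limit. Our exponent is a filtered analogue of the Markov-modulated Lundberg exponent \cite{AA}. The existence proof uses the lattice idea of \cite{To}. Differentiability along optimal paths is a familiar consequence of semiconcavity in deterministic control \cite{CS}, and we obtain it from a form of approximate convexity \cite{NLT}. The related result of \cite{FFR} concerns the directions of the noise, which here do not include the $x$-direction.

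Section \ref{sec:model} sets up the problem. Section \ref{sec:value} treats the value function and Section \ref{sec:policy} the optimal policy. Section \ref{sec:num} gives a numerical example. The proofs are in Appendix \ref{app}, and the disproof needs only \ref{app:comp} and \ref{app:no}.

\section{Regime-switching exploratory dividend problem under partial information}\label{sec:model}

\subsection{Problem formulation}

Fix positive constants $\mu_1\ne\mu_2$, $\sigma$, $q_{12}$, $q_{21}$, $\delta_1$, $\delta_2$, $\mathbf a$ and $\lambda$. Put $\delta_*=\delta_1\wedge\delta_2$, $\delta^*=\delta_1\vee\delta_2$ and
\begin{gather*}
S(p)=(\mu_1-\mu_2)p(1-p),\qquad A(p)=S(p)^2/\sigma^2,\qquad B(p)=q_{21}(1-p)-q_{12}p,\\
C(p)=\delta_1p+\delta_2(1-p),\qquad D(p)=\mu_1p+\mu_2(1-p).
\end{gather*}
For a probability density $\pi$ on $[0,\mathbf a]$, let
\[
b(\pi)=\int_0^{\mathbf a}u\,\pi(u)\dd u,\qquad
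\mathcal H(\pi)=\int_0^{\mathbf a}\big(u-\lambda\ln\pi(u)\big)\pi(u)\dd u .
\]
Let $W$ be the innovation Brownian motion and $(\mathcal F_t)$ its augmented filtration. The filtered state $Z_t=(X_t,p_t)$ starts at $z=(x,p)\in\mathcal O:=(0,\infty)\times(0,1)$ and follows
\begin{equation}\label{sde}
\mathrm dX_t=\big(D(p_t)-b(\pi_t)\big)\dd t+\sigma\dd W_t,\qquad
\mathrm dp_t=B(p_t)\dd t+\sigma^{-1}S(p_t)\dd W_t .
\end{equation}
By Feller's test, $p_t$ never leaves $(0,1)$. With $\tau=\inf\{t:X_t\le0\}$ and $\Lambda_t=\int_0^tC(p_s)\dd s$, set
\[
J(z;\pi)=\E\int_0^\tau e^{-\Lambda_t}\mathcal H(\pi_t)\dd t,\qquad
V(z)=\sup_\pi J(z;\pi),\qquad V(0,\cdot)=0 .
\]
The reward $\mathcal H$ is bounded above, by \eqref{gibbs} below, so $J\in[-\infty,\infty)$.

Let $\Pad$ be the class of progressively measurable density processes with $J>-\infty$. Let $\Pfb$ be the class of Borel feedbacks $\pi_t=\pi(\cdot\,|Z_t)$ for which, from every initial state, \eqref{sde} has a unique strong solution up to ruin and $J>-\infty$. The latter is the class of \cite[Definition 3.1]{GLH}. \emph{In Sections \ref{sec:model} and \ref{sec:value}, the supremum defining $V$ may be taken over either class.}

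\subsection{Exploratory HJB equation and verification}

For $y\in\mathbb R$, define the Hamiltonian and the Gibbs density by
\[
f(y)=\lambda\ln\int_0^{\mathbf a}e^{u(1-y)/\lambda}\dd u,\qquad G_y(u)=e^{(u(1-y)-f(y))/\lambda}.
\]
Since relative entropy is nonnegative,
\begin{equation}\label{gibbs}
\mathcal H(\pi)-y\,b(\pi)=f(y)-\lambda\int_0^{\mathbf a}\pi\ln\frac{\pi}{G_y}\dd u\le f(y),
\end{equation}
with equality exactly for $\pi=G_y$. The mean of $G_y$ is $-f'(y)$, and its variance is $\lambda f''(y)\in(0,\mathbf a^2/4]$. Write
\[
c=f(0)=\lambda\ln\big(\lambda(e^{\mathbf a/\lambda}-1)\big),\qquad b_0=-f'(0).
\]
Then $\mathcal H\le c=\mathcal H(G_0)$. The cap is critical exactly when $c=0$. In that case $V\equiv0$ and the constant policy $G_0$ is optimal.

The HJB equation is $\mathcal Rv=0$, where
\[
\mathcal Rv=\mathcal Av+f(v_x),\qquad
\mathcal Av=\tfrac{\sigma^2}{2}v_{xx}+Sv_{xp}+\tfrac12Av_{pp}+Dv_x+Bv_p-Cv .
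\]
Let $\mathcal C$ be the set of bounded continuous functions on $[0,\infty)\times(0,1)$ that are $C^2$ in $\mathcal O$. The following form of the usual verification argument is proved in Appendix \ref{app:comp}.

\begin{lemma}[Verification]\label{lem:comp}
Let $v\in\mathcal C$.
\begin{enumerate}
\item[(i)] If $\mathcal Rv\le0$ and $v(0,\cdot)\ge0$, then $V\le v$.
\item[(ii)] If $\mathcal Rv\ge0$ and $v(0,\cdot)\le0$, then $\pi^v:=G_{v_x}$ belongs to $\Pfb$, and along its state process
\[
J(z;\pi^v)\ge v(z)+\E\int_0^\tau e^{-\Lambda_t}\mathcal Rv(Z_t)\dd t .
\]
\item[(iii)] If $V\in\mathcal C$, then $\mathcal RV=0$ and $\pi^V$ is optimal.
\end{enumerate}
\end{lemma}

\section{Value function of the exploratory dividend problem}\label{sec:value}

\subsection{Failure of the two-exponential formula}\label{sec:fail}

Our main result is the following; see Appendix \ref{app:no} for its proof.

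\begin{theorem}\label{thm:no}
Suppose that $c\ne0$. There are no $n\ge1$, constants $\kappa_i>0$ and bounded functions $g_i\in C^2((0,1))$ such that
\[
V(x,p)=\sum_{i=1}^ng_i(p)(1-e^{-\kappa_ix})\qquad\text{on }\mathcal O .
\]
\end{theorem}

To conclude that \cite[Theorem 4.2]{GLH} is false, we check that its hypotheses can be met. Put $\mathcal L\phi=\frac12A\phi''+B\phi'-C\phi$, and let $\ell$ be the affine function with
\[
\ell(0)=\frac{\delta_1+q_{12}+q_{21}}{d},\qquad \ell(1)=\frac{\delta_2+q_{12}+q_{21}}{d},\qquad d=\delta_1\delta_2+\delta_1q_{21}+\delta_2q_{12}.
\]
Given affine weights $\varpi_i(p)\in[0,1]$ with $\varpi_1+\varpi_2=1$, that theorem takes $g_i\in C^2((0,1))\cap C([0,1])$ with
\begin{equation}\label{bvp}
\mathcal Lg_i=-c\,\varpi_i,\qquad g_i(j)=c\,\varpi_i(j)\ell(j)\quad(j=0,1).
\end{equation}
With $w$ the invariant density of the filter, it takes for $\kappa_i$ a positive root of
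\begin{equation}\label{quad}
\int_0^1\Big[\tfrac{\sigma^2}{2}g_i\kappa_i^2-\big(Sg_i'+(D-b_0)g_i\big)\kappa_i-c\,\varpi_i\Big]w\dd p=0 .
\end{equation}
Its condition on \eqref{quad} holds if the leading and constant coefficients have opposite signs.

Now let $c\neq0$, $\delta_1=\delta_2=\delta$ and $\varpi_i\equiv\frac12$. Then $\ell\equiv1/\delta$, and $g_i\equiv c/(2\delta)$ solves \eqref{bvp}. Equation \eqref{quad} becomes a nonzero multiple of
\begin{equation}\label{quad2}
\tfrac{\sigma^2}{2}\kappa_i^2-\Big(\frac{q_{21}\mu_1+q_{12}\mu_2}{q_{12}+q_{21}}-b_0\Big)\kappa_i-\delta=0 .
\end{equation}
All the hypotheses hold, and the conclusion \eqref{claim} contradicts Theorem \ref{thm:no}.

\begin{remark}
The candidate in \cite{GLH} is derived by replacing $f$ with its tangent at $0$ and by averaging an equation in $p$ against $w$. Both steps are approximations. The proof in \cite[Appendix A.7]{GLH} then treats the candidate as an exact solution of $\mathcal Rv=0$, and this is the step that fails.
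\end{remark}

\subsection{Limit and exact order of convergence}

For a polynomial $r$, let $Ur(p)=\E\int_0^\infty e^{-\Lambda_t}r(p_t)\dd t$. This is the unique bounded $C^2$ solution of $\mathcal L\phi=-r$ on $(0,1)$. Indeed, by the strong Markov property it solves a regular Dirichlet problem on each compact subinterval. Uniqueness follows from It\^o's formula, because $p_t$ stays in $(0,1)$. Define
\[
g=c\,U1,\qquad\text{so that}\qquad \mathcal Lg=-c,\qquad 1/\delta^*\le U1\le1/\delta_* .
\]
There is thus no freedom to prescribe endpoint values. Appendix \ref{app:bc} shows that those in \eqref{bvp} are in general wrong.

\begin{proposition}\label{prop:bc}
If $c\ne0$ and $\delta_1\ne\delta_2$, then for no choice of the weights does \eqref{bvp} have a pair of solutions $g_1,g_2\in C^2((0,1))\cap C([0,1])$.
\end{proposition}

The exponent comes from a second ODE. Let $\mathcal A_0=\mathcal A-b_0\partial_x$. Then $\mathcal A_0(\varphi(p)e^{-kx})=e^{-kx}\mathcal L_k\varphi$, where
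\[
\mathcal L_k\varphi=\tfrac12A\varphi''+(B-kS)\varphi'+P_k\varphi,\qquad
P_k=\tfrac{\sigma^2}{2}k^2-(D-b_0)k-C .
\]
In \cite{GLH}, the equation $\mathcal L_{\kappa_i}g_i=0$ is imposed on the functions that already solve \eqref{bvp}. We give it its own unknown. The next two results are proved in Appendices \ref{app:eig} and \ref{app:rate}.

\begin{lemma}\label{lem:eig}
There exist $\kappa>0$ and a positive $\varphi\in C^2((0,1))$ such that $\mathcal L_\kappa\varphi=0$ and $\varphi'/\varphi$ is bounded. In particular, $\varphi$ and $1/\varphi$ are bounded.
\end{lemma}

\begin{theorem}\label{thm:rate}
Suppose that $c\neq0$, and let $\kappa$ be as in Lemma \ref{lem:eig}. There are constants $0<m\le M$, depending only on the model parameters, such that
\[
m\,e^{-\kappa x}\le\frac{g(p)-V(x,p)}{c}\le M\,e^{-\kappa x}\qquad\text{for all }(x,p)\in\mathcal O .
\]
In particular, $\kappa$ is unique.
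\end{theorem}

\begin{remark}\label{rem:matrix}
Let $c\ne0$ and $\delta_1=\delta_2=\delta$. Then $\mathcal L_k$ preserves the affine functions $p\varphi_1+(1-p)\varphi_2$, and acts on $(\varphi_1,\varphi_2)^\top$ by the matrix
\[
\begin{pmatrix}-q_{12}&q_{12}\\ q_{21}&-q_{21}\end{pmatrix}
+\operatorname{diag}\Big(\tfrac{\sigma^2}{2}k^2-(\mu_i-b_0)k-\delta\Big)_{i=1,2}.
\]
Its largest eigenvalue has a positive eigenvector, equals $-\delta$ at $k=0$, and tends to $\infty$ with $k$. Hence $\kappa$ is the unique positive zero of this eigenvalue, and is a root of a quartic.
\end{remark}

\section{Optimal exploratory dividend policy}\label{sec:policy}

In \cite{GLH}, optimality of the Gibbs policy is deduced from the smoothness of \eqref{claim}. That route is now closed. Elliptic regularity does not replace it, since one Brownian motion drives both coordinates of \eqref{sde}. Appendix \ref{app:gibbs} proves the following directly.

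\begin{theorem}\label{thm:gibbs}
Let $V$ be the value function over $\Pad$, with $c$ arbitrary. For every $z\in\mathcal O$ there is an optimal control in $\Pad$. For each such control $\pi$ and for $\mathrm dt\otimes\mathrm d\mathbb P$-almost every $(t,\omega)$ with $t<\tau$, the derivative $V_x(Z_t)$ exists and
\[
\pi_t=G_{V_x(Z_t)} .
\]
\end{theorem}

\begin{remark}
The optimal state is therefore a strong solution of the closed-loop Gibbs equation. We do not prove that this solution is unique, or that the values over $\Pfb$ and $\Pad$ agree. Both follow from Lemma \ref{lem:comp} if the value over $\Pad$ belongs to $\mathcal C$.
\end{remark}

\section{Numerical example}\label{sec:num}

Take $\mu_1=1.2$, $\mu_2=0.5$, $\sigma=0.3$, $q_{12}=0.36$, $q_{21}=2.89$ and $\mathbf a=\lambda=1$, as in \cite[Section 6]{GLH}. Then $c=\ln(e-1)>0$ and $b_0=1/(e-1)$. For the discount rates $(0.1,0.3)$ used there, Theorem \ref{thm:no} and Proposition \ref{prop:bc} both apply.

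For $\delta_1=\delta_2=0.1$, equation \eqref{quad2} gives $\kappa_1=\kappa_2\approx12.19$. By Remark \ref{rem:matrix}, the true exponent is the positive root of
\[
\big(0.045k^2-(1.2-b_0)k-0.46\big)\big(0.045k^2-(0.5-b_0)k-2.99\big)=1.0404
\]
at which both factors are negative, namely $\kappa\approx6.73$. In this example the formula of \cite{GLH} therefore misses even the order of convergence.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:comp}}\label{app:comp}
\begin{proof}
Let $\zeta$ be a bounded stopping time up to which $Z$ stays in a compact subset of $\mathcal O$. It\^o's formula and \eqref{gibbs} give
\begin{equation}\label{ito}
\E\Big[\int_0^\zeta e^{-\Lambda_t}\mathcal H(\pi_t)\dd t+e^{-\Lambda_\zeta}v(Z_\zeta)\Big]
\le v(z)+\E\int_0^\zeta e^{-\Lambda_t}\mathcal Rv(Z_t)\dd t ,
\end{equation}
with equality for $\pi^v$. Under $\pi^v$ the drift $D+f'(v_x)$ is bounded and locally Lipschitz, so \eqref{sde} has a unique strong solution up to ruin.

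Take such times $\zeta_n\uparrow\tau$. The terminal term converges boundedly to $e^{-\Lambda_\tau}v(0,p_\tau)\mathbf 1_{\{\tau<\infty\}}$. Monotone convergence applies to $c-\mathcal H\ge0$, and to $\mathcal Rv$ when it has one sign. This proves (i) and (ii), including $J(z;\pi^v)>-\infty$.

For (iii), note that given $\mathcal F_\zeta$, the continuation of a control is a control of the same class started at $Z_\zeta$. This follows from the strong Markov property of $W$ and, for feedbacks, from uniqueness in \eqref{sde}. Hence
\begin{equation}\label{easy}
J(z;\pi)\le\E\Big[\int_0^\zeta e^{-\Lambda_t}\mathcal H(\pi_t)\dd t+e^{-\Lambda_\zeta}V(Z_\zeta)\Big].
\end{equation}
Suppose that $\mathcal RV\le-\varepsilon<0$ on a closed disc in $\mathcal O$ centred at $z$. Let $\zeta$ be the minimum of $1$ and the exit time from the disc. By \eqref{easy} and \eqref{ito},
\[
J(z;\pi)\le V(z)-\varepsilon e^{-\delta^*}\E\zeta .
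\]
The coefficients of \eqref{sde} are bounded uniformly in $\pi$, so $\inf_\pi\E\zeta>0$. This contradicts the definition of $V(z)$, and therefore $\mathcal RV\ge0$. Now (ii) with $v=V$ shows that $\pi^V$ is optimal and that $\E\int_0^\tau e^{-\Lambda_t}\mathcal RV(Z_t)\dd t=0$. By continuity, $\mathcal RV(z)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:no}}\label{app:no}
\begin{proof}
Call a finite linear combination of functions $e^{-kx}$, $k\ge0$, an \emph{exponential sum}. Such a sum is either constant or grows exponentially in modulus as $x\to-\infty$.

If $V$ has the stated form, then $V\in\mathcal C$, and $\mathcal RV=0$ by Lemma \ref{lem:comp}(iii). Fix $p$. The functions $y(x)=V_x(x,p)$ and $F(x)=-\mathcal AV(x,p)$ are exponential sums, and
\[
f(y(x))=F(x)\qquad\text{for }x>0 .
\]
Both sides are real analytic on $\mathbb R$, so the identity holds for all real $x$.

Suppose that $y\not\equiv0$. Then $y(x)\sim\alpha e^{-kx}$ as $x\to-\infty$, for some $\alpha\ne0$ and $k>0$. Evaluating the integral that defines $f$ gives
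\[
f(y)=\mathbf a(1-y)_+-\lambda\ln|y|+O(1)\qquad\text{as }|y|\to\infty .
\]
Consequently,
\[
F(x)-\mathbf a\big(1-y(x)\big)_+=\lambda kx+O(1)\qquad\text{as }x\to-\infty .
\]
Near $-\infty$ the sign of $1-y(x)$ is constant, so the left side is an exponential sum there. It cannot grow linearly, which is a contradiction.

Thus $V_x\equiv0$ for every $p$, and so $V\equiv0$. Then $0=\mathcal RV=c$, contrary to the assumption.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bc}}\label{app:bc}
\begin{proof}
Given such a pair, uniqueness of bounded solutions yields $g_1+g_2=c\,U1$. Hence $\ell-U1$ would tend to $0$ at both endpoints. Let $r(p)=p(1-p)$ and $\theta=(\delta_1-\delta_2)^2/d>0$. Direct computation gives $\mathcal L\ell=-1-\theta r$, so $\ell-U1=\theta\,Ur$. It suffices to show that $\inf Ur>0$.

The polynomial $\mathcal L(\varepsilon+r)$ takes the values $q_{21}-\varepsilon\delta_2$ and $q_{12}-\varepsilon\delta_1$ at $0$ and $1$. For small $\varepsilon>0$ both are positive, so $-\mathcal L(\varepsilon+r)\le Nr$ on $[0,1]$ for some $N>0$. Applying $U$ gives $\varepsilon\le\varepsilon+r\le N\,Ur$.
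\end{proof}

\subsection{Proof of Lemma \ref{lem:eig}}\label{app:eig}
\begin{proof}
Choose $0<k_-<k_+$ with $P_{k_-}<0<P_{k_+}$ on $[0,1]$. On $[1/n,1-1/n]$, $\mathcal L_k$ is a regular Sturm-Liouville operator. Its largest Neumann eigenvalue has a positive eigenfunction. By the Rayleigh formula, this eigenvalue is continuous in $k$ and lies between $\min P_k$ and $\max P_k$. It therefore vanishes at some $k_n\in[k_-,k_+]$. Let $\varphi_n>0$ be the eigenfunction. Then $\eta_n=\varphi_n'/\varphi_n$ vanishes at both ends and satisfies
\[
\tfrac12A\eta_n'=-(B-k_nS)\eta_n-P_{k_n}-\tfrac12A\eta_n^2 .
\]

Let $q=q_{12}\wedge q_{21}$, and choose $N$ with $qN/2>1+|P_k|$ on $[0,1]$ for all $k\in[k_-,k_+]$. Next choose $\rho\in(0,\frac12)$ so small that, for these $k$,
\[
B-kS\ge q/2\ \text{ on }[0,\rho],\qquad B-kS\le-q/2\ \text{ on }[1-\rho,1],
\]
and $AN^2\le2$ on both intervals. Wherever $|\eta_n|=N$, we then have $\eta_n\eta_n'<0$ in the first interval and $\eta_n\eta_n'>0$ in the second. Moving inward from the two ends shows that $|\eta_n|<N$ on $[1/n,\rho]\cup[1-\rho,1-1/n]$.

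Normalize $\varphi_n(\rho)=1$, and pass to a subsequence along which $k_n\to\kappa$ and $\varphi_n'(\rho)$ converges. By continuous dependence for linear ODEs, $\varphi_n$ converges locally in $C^1$ to a solution $\varphi\ge0$ of $\mathcal L_\kappa\varphi=0$ with $\varphi(\rho)=1$. A zero of $\varphi$ would be a double zero, so $\varphi>0$. Finally, $\varphi'/\varphi$ is continuous, and its modulus is at most $N$ near both endpoints.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{proof}
Let $\psi=\varphi(p)e^{-\kappa x}$, so that $\mathcal A_0\psi=0$. With $\gamma=\mathbf a^2/(8\lambda)$, the bounds on $f''$ give $0\le f(y)-c+b_0y\le\gamma y^2$. Since $\mathcal Ag=-c$, every $v\in C^2(\mathcal O)$ satisfies
\begin{equation}\label{sandwich}
\mathcal A_0v\le\mathcal R(g+v)\le\mathcal A_0v+\gamma v_x^2 .
\end{equation}
Put $\alpha=\sup g/\varphi$, which is finite, nonzero and of the sign of $c$. By \eqref{sandwich} and Lemma \ref{lem:comp}(ii), $V\ge g-\alpha\psi$.

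For the opposite bound, set $\varepsilon=\delta_*/(4\gamma\kappa^2)$. Choose $\beta\neq0$, of the sign of $c$, such that
\[
\beta\varphi\le\tfrac12,\qquad g+\varepsilon\ln(1-\beta\varphi)\ge0\qquad\text{on }(0,1).
\]
A small positive $\beta$ works if $c>0$, and a large negative one works if $c<0$. Let
\[
s=-\beta\psi,\qquad v=\varepsilon\ln(1+s),\qquad \xi=\frac{s}{1+s}\in[-1,1).
\]
The chain rule, the identity $\mathcal A_0s=0$ and the concavity of the logarithm give
\[
\mathcal A_0v\le\varepsilon C\big(\xi-\ln(1+s)\big)=\varepsilon C\big(\xi+\ln(1-\xi)\big)\le-\tfrac14\varepsilon\delta_*\xi^2 .
\]
For the last step, $\xi+\ln(1-\xi)+\xi^2/4$ has derivative $-\xi(1+\xi)/(2(1-\xi))$, so its maximum on $[-1,1)$ is $0$. Moreover $v_x=-\varepsilon\kappa\xi$, so $\gamma v_x^2=\frac14\varepsilon\delta_*\xi^2$. Hence $\mathcal R(g+v)\le0$, and Lemma \ref{lem:comp}(i) yields $V\le g+v\le g-\varepsilon\beta\psi$.

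We have shown that $\varepsilon\beta\psi\le g-V\le\alpha\psi$. Divide by $c$ and use the bounds on $\varphi$ and $1/\varphi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gibbs}}\label{app:gibbs}
\begin{proof}
The map $-f'$ is a decreasing diffeomorphism of $\mathbb R$ onto $(0,\mathbf a)$. For $b=-f'(y)$, define $L(b)=f(y)+by$. Then $L'(b)=y$, and $L$ is smooth and concave with maximum $L(b_0)=c$. By \eqref{gibbs}, a density $\pi$ with mean $b$ has $\mathcal H(\pi)\le L(b)$, with equality exactly for $\pi=G_{L'(b)}$.

We may therefore use the mean $b_t\in(0,\mathbf a)$ as the control and $L(b_t)$ as the reward. We must show that an optimal $b$ exists, and that every optimal $b$ satisfies $L'(b_t)=V_x(Z_t)$ almost everywhere before ruin. Controls and surplus processes are defined for all $t\ge0$, although rewards stop at ruin.

\medskip\noindent\emph{Step 1: comparing two controls.}
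The surplus is dominated by a Brownian motion with volatility $\sigma$ and drift $\mu_1\vee\mu_2$. Let $\nu>0$ solve $\frac{\sigma^2}{2}\nu^2-(\mu_1\vee\mu_2)\nu=\delta_*$. For a stopping time $\zeta\le\tau$, the Laplace transform of the Brownian hitting time gives, on $\{\zeta<\infty\}$,
\[
\E\Big[\int_\zeta^\tau e^{-\Lambda_t}\dd t\,\Big|\,\mathcal F_\zeta\Big]
\le e^{-\Lambda_\zeta}\frac{1-e^{-\nu X_\zeta}}{\delta_*}\le\frac{\nu}{\delta_*}e^{-\Lambda_\zeta}X_\zeta .
\]
Put $K=|c|\nu/\delta_*$. Run a control $b$ with finite objective from $(x,p)$, and a control $\bar b$ from $(\bar x,p)$. Let $\zeta$ be the earlier of the two ruin times, and let $\tilde b$ equal $\bar b$ before $\zeta$ and $b_0$ afterwards. From $\zeta$ until their ruin times, $\tilde b$ earns at rate $c$ and $b$ at rate at most $c$. One of $X_\zeta$ and $\bar X_\zeta$ is zero, so
\begin{equation}\label{stab}
J(\bar x,p;\tilde b)\ge J(x,p;b)+\E\int_0^\zeta e^{-\Lambda_t}\big(L(\bar b_t)-L(b_t)\big)\dd t
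-K\,\E\big[e^{-\Lambda_\zeta}|\bar X_\zeta-X_\zeta|;\,\zeta<\infty\big].
\end{equation}
Taking $\bar b=b$ shows that $V$ is $K$-Lipschitz in $x$.

Next take $\bar x=x$, and let $\bar b$ be the projection of $b$ onto the compact interval $I=\{|L'|\le K+1\}$, which contains $b_0$. Then $L(\bar b)-L(b)\ge(K+1)|\bar b-b|$, and $e^{-\Lambda_\zeta}|\bar X_\zeta-X_\zeta|\le\int_0^\zeta e^{-\Lambda_t}|\bar b_t-b_t|\dd t$. By \eqref{stab}, $\tilde b$ improves on $b$ by at least $\E\int_0^\zeta e^{-\Lambda_t}|\bar b_t-b_t|\dd t$. Thus $I$-valued controls suffice. If $b$ is optimal, then $b=\bar b$ almost everywhere before $\zeta$, so $\zeta=\tau$ and $b$ is $I$-valued before ruin.

\medskip\noindent\emph{Step 2: existence.}
A surplus process has bounded drift, so it almost surely takes negative values immediately after a finite ruin time. Hence
\begin{equation}\label{ruin}
X^n\to X\ \text{locally uniformly a.s.}\quad\Longrightarrow\quad\tau^n\to\tau\ \text{a.s.}
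\end{equation}
Fix $z$, and identify an $I$-valued control with $\Gamma_t=\int_0^tb_s\dd s$, an adapted process whose difference quotients lie in $I$. Suppose that $\Gamma^n\to\Gamma$ pointwise. Then the convergence is locally uniform, and $b^n\to b$ weak-$*$ in $L^\infty(\mathbb R_+)$ along each path. The inequality $L(b^n)\le L(b)+L'(b)(b^n-b)$, together with \eqref{ruin} and Fatou's lemma, gives
\begin{equation}\label{usc}
J(z;\Gamma)\ge\limsup_nJ(z;\Gamma^n).
\end{equation}

Call a control \emph{normalized} if it equals $\max I$ after ruin; this does not affect $J$. Of two normalized controls, the one ruined first never has the larger surplus afterwards. So $\Gamma^1\wedge\Gamma^2$ is normalized and has ruin time $\tau^1\vee\tau^2$, while $\Gamma^1\vee\Gamma^2$ has ruin time $\tau^1\wedge\tau^2$. Before $\tau^1\wedge\tau^2$ their rates are almost everywhere a permutation of $b^1,b^2$. Between the two ruin times, $\Gamma^1\wedge\Gamma^2$ is the surviving control. Therefore
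\[
J(z;\Gamma^1\wedge\Gamma^2)+J(z;\Gamma^1\vee\Gamma^2)=J(z;\Gamma^1)+J(z;\Gamma^2).
\]
It follows that if $\Gamma^i$ is $\varepsilon_i$-optimal, then $\Gamma^1\wedge\Gamma^2$ is $(\varepsilon_1+\varepsilon_2)$-optimal.

Choose normalized $2^{-n}$-optimal controls $\Gamma^n$. Each $\Gamma^n\wedge\dots\wedge\Gamma^j$ is $2^{1-n}$-optimal, and by \eqref{usc} so is $\inf_{j\ge n}\Gamma^j$. A second application of \eqref{usc} shows that $\liminf_n\Gamma^n$ is optimal.

\medskip\noindent\emph{Step 3: one-sided derivatives.}
Fix $p$ and $r>0$. Below, $\varepsilon$ is sufficiently small, and all constants are uniform in $x\ge r$. Let $b$ be an $I$-valued optimal control for $(x,p)$. For $|h|\le\varepsilon^2$, apply \eqref{stab} with
\[
\bar x=x+h,\qquad \bar b_t=b_t+\frac h\varepsilon\mathbf 1_{\{t\le\varepsilon\}},\qquad\text{so that}\qquad \bar X_t-X_t=h(1-t/\varepsilon)_+ .
\]
Doob's inequality gives $\mathbb P(\zeta<\varepsilon)=O(\varepsilon)$. Taylor's formula for $L$ and the bound $h^2/\varepsilon\le\varepsilon|h|$ then yield, for a constant $N$,
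\[
V(x+h,p)-V(x,p)\ge\frac h\varepsilon\,\E\int_0^\varepsilon e^{-\Lambda_t}L'(b_t)\dd t-N\varepsilon|h| .
\]
Let $r\le x_1<x_2<x_3\le x_1+\varepsilon^2$, and let $\Delta_{ij}$ be the slope of $V(\cdot,p)$ between $x_i$ and $x_j$. Using both signs of $h$ at $x=x_2$, we get $\Delta_{12}\le\Delta_{23}+2N\varepsilon$. Since $\Delta_{13}$ is a convex combination of these two slopes,
\[
\Delta_{12}-2N\varepsilon\le\Delta_{13}\le\Delta_{23}+2N\varepsilon .
\]
In the first inequality, take the upper limit as $x_2\downarrow x_1$, then the lower limit as $x_3\downarrow x_1$, and let $\varepsilon\downarrow0$. This shows that the right derivative $V_x^+$ exists. The second inequality gives the left derivative $V_x^-$ in the same way. Finally, $\Delta_{12}\le\Delta_{23}+2N\varepsilon$ gives
\begin{equation}\label{kink}
V_x^-\le V_x^+\qquad\text{on }\mathcal O .
\end{equation}

\medskip\noindent\emph{Step 4: the first-order condition.}
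For an $I$-valued control, $J$ is continuous in the initial state, by \eqref{ruin} and continuous dependence of the filter on $p$. By Lindel\"of's theorem, $V$ is the supremum of countably many such functions. In particular, $V$ is Borel. At any bounded stopping time before ruin we can thus continue $\varepsilon$-optimally: use the first control of the countable family that is $\varepsilon$-optimal at the current state, driven by the shifted Brownian motion. This is the usual covering argument; compare \cite{BT}.

Let $b$ be optimal for $z=(x,p)$. Fix $r\in(0,x)$ and $T>0$, and put $\zeta=\zeta_T=T\wedge\inf\{t:X_t\le r\}>0$. Let $k$ be progressively measurable with values in $[0,1]$, and let $\Theta=\int_0^\zeta k_t\dd t$. For small $|\eta|$, the control $b-\eta k$ is not ruined by time $\zeta$. Continuing it as above gives
\[
\Phi(\eta):=\E\Big[\int_0^\zeta e^{-\Lambda_t}L(b_t-\eta k_t)\dd t+e^{-\Lambda_\zeta}V(X_\zeta+\eta\Theta,p_\zeta)\Big]\le V(z).
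\]
By \eqref{easy}, $\Phi(0)=V(z)$. Hence $\Phi'(0+)\le0\le\Phi'(0-)$, which by bounded convergence reads
\[
\E\big[e^{-\Lambda_\zeta}V_x^+(Z_\zeta)\Theta\big]\le\E\int_0^\zeta e^{-\Lambda_t}L'(b_t)k_t\dd t\le\E\big[e^{-\Lambda_\zeta}V_x^-(Z_\zeta)\Theta\big].
\]
By \eqref{kink}, both inequalities are equalities. The choice $k\equiv1$ shows that $V_x(Z_\zeta)$ exists almost surely. Since $k$ is arbitrary,
\[
e^{-\Lambda_t}L'(b_t)=M^T_t:=\E\big[e^{-\Lambda_{\zeta_T}}V_x(Z_{\zeta_T})\,\big|\,\mathcal F_t\big]
\qquad\text{for almost every }(t,\omega)\text{ with }t<\zeta_T .
\]
These martingales are continuous, because the filtration is Brownian. For $0<s<T$, the martingales $M^s$ and $M^T$ agree almost everywhere before $\zeta_s$, and hence at $\zeta_s$. On $\{s<\zeta_T\}$ we have $\zeta_s=s$. On this event, almost surely, $V_x(Z_s)$ therefore exists and $M^T_s=e^{-\Lambda_s}V_x(Z_s)$. By Fubini's theorem, $L'(b_s)=V_x(Z_s)$ for almost every $(s,\omega)$ with $s<\zeta_T$. Let $T\uparrow\infty$ and $r\downarrow0$ along sequences.
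\end{proof}

\end{document}
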